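\documentclass[final,3p,times]{elsarticle}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\Off}{\ensuremath{\mathrm{(O)}}}
\newcommand{\Def}{\ensuremath{\mathrm{(D)}}}

\begin{document}
\begin{frontmatter}
\title{Can a Weaker Player Win? Undecidability with Two Styles and Multi-Point Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A player disputes a match of $N$ games. Before each game she chooses one of two styles, an offense or a defense. Each style is a finitely supported rational distribution of integer scores, and neither has a positive mean. Her gain $g_N^\star$ is the expected sign of the total score under optimal adaptive play. For win--draw--loss games, Anselmi and Gaujal asked when some horizon $N$ gives $g_N^\star>0$, and they proposed multi-point scoring as the next case to study.

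We prove that with multi-point scoring the question is undecidable. From any Turing machine, we construct a strictly losing offense and a symmetric ten-point defense such that $g_N^\star=0$ for all $N$ if the machine runs forever, and $g_N^\star>0$ for all large odd $N$ if it halts. The size of the scores depends on the machine. Consequently, the first winning horizon has no computable upper bound, and no algorithm finds an optimal horizon. This happens in a fully observed control problem with two actions, one integer state variable and state-independent increments.

We also show that the question is decidable when both styles are strictly losing, when the defense is a sure draw, and when the defense is symmetric and its scores have no common divisor. These cases cover all win--draw--loss games.
\end{abstract}
\end{frontmatter}

\section{Introduction}

\subsection{A challenge with several points per game}

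Two players meet in a series of games, each worth several points, and the match goes to whoever collects more points. Player~2 always plays in the same way. Player~1 has two options in each game:
\begin{itemize}
\item Under \Def, she wins or loses $3$ points, each with probability $1/2$.
\item Under \Off, she wins $1$ point with probability $1/2$, loses $1$ point with probability $1/4$, and loses $4$ points with probability $1/4$.
\end{itemize}
The defense is fair, while the offense costs $3/4$ of a point on average. Her gain is the probability of winning the match minus the probability of losing it. She is allowed to name the number of games.
\begin{center}
\emph{Is there a length that makes her the favorite?}
\end{center}

As long as she defends, the score is a multiple of $3$, and at no such score is \Off\ better than \Def\ for a last game. Her optimal gain over one or two games is $0$. Over three games, however, she can start with \Def\ and keep defending if she loses. If she wins, she plays \Off, which brings the score to $4$, $2$ or $-1$. She then plays \Off\ at score $2$ and \Def\ otherwise. Her gain is
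\[
\tfrac12\bigl(\tfrac12\cdot1+\tfrac14\cdot\tfrac12+\tfrac14\cdot0\bigr)+\tfrac12\bigl(-\tfrac12\bigr)=\tfrac1{16}.
\]
The first attack pays only because it moves the score to a residue modulo $3$ at which a second attack pays. We show that such chains of preparatory attacks can encode any computation.

\subsection{Model and addressed problem}

A \emph{style} is a probability distribution on $\Z$ with finite support and rational weights. Player~1 has an offense $p$ and a defense $q$. Before each game she selects one of them, knowing the past. The result of the game is drawn from that style and added to the score $X_n$, where $X_0=0$. The optimal gain at horizon $N$ is
\[
g_N^\star:=\max_{\text{policies}}\E[\sign(X_N)],\qquad \sign(0)=0 .
\]

\begin{definition}
A style is \emph{strictly losing} if its mean is negative, \emph{fair} if its mean is zero, \emph{symmetric} if it gives equal weights to $s$ and $-s$ for all $s$, and \emph{safe} if it is concentrated at $0$. Player~1 is \emph{weak} if neither style has a positive mean. A horizon $N$ is \emph{winning} if $g_N^\star>0$.
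\end{definition}

When the styles are supported on $\{-1,0,1\}$, this is the model of Anselmi and Gaujal \cite{AG}. They pose the following decision problem.
\begin{quote}
\emph{Winning horizon problem. Decide, from the two styles of a weak player, whether she has a winning horizon.}
\end{quote}
They observe that the best horizon is delicate to identify, and they leave multi-point scoring for future work.

\subsection{Contribution}

\begin{itemize}
\item First, we show that the problem is decidable if both styles are strictly losing, if the defense is safe, or if the defense is symmetric and its scores have greatest common divisor $1$ (Theorem~\ref{th:dec}).

\item Then, we show that the Bellman recursion of a weak player with two styles can simulate any Turing machine (Propositions~\ref{prop:machine} and~\ref{prop:offense}). The defense is one fixed symmetric distribution on ten points, multiplied by an integer that depends on the machine. The machine is encoded in the offense, which is strictly losing.

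\item Finally, we obtain our main result: \emph{with arbitrary integer scores, the winning horizon problem is undecidable} (Theorem~\ref{th:main}). Moreover, the first winning horizon has no computable upper bound, and an optimal horizon cannot be computed.
\end{itemize}

The proofs view the Bellman recursion as a system of positive and negative masses that move and annihilate. The main difficulty is that the model has no control states in which to store a program. The offense acts in the same way at every score, so this single distribution must provide both the wiring of the computation and its initial data.

\section{Related Work}

The closest work is \cite{AG}. For win--draw--loss games, it gives conditions on the sign of $g_N^\star$ and studies the limit of $g_N^\star$ in three regimes: strictly losing, safe, and fair but non-safe defense. With multi-point scores and a strictly losing offense, our results show that the first two regimes are decidable and the third is not. Residues of the capital also drive Parrondo's paradox \cite{HA}. There, the dependence on the residue is written into the rules, whereas here it arises from optimization alone. Solvency games \cite{BKSV} have the same dynamics as our model, with an infinite horizon and a ruin criterion.

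Several neighboring threshold problems are at least as hard as the Positivity problem for linear recurrences. This holds for deciding whether a finite Markov chain is, at some time, in a target state with probability above a threshold \cite{AAOW}. It also holds for optimal termination probabilities of one-counter Markov decision processes \cite{PB}. These reductions do not give undecidability. Classical undecidability results for stochastic systems use richer models, such as partial observation \cite{MHC}, recursion \cite{EY}, or multidimensional walks whose transitions change at the boundary \cite{Gam}.

The idea that value iteration can execute a program appears in Balaji et al.\ \cite{BKNPS}. They prove that finding an optimal first action in a finite Markov decision process is EXPTIME-complete when the horizon is given in binary. Their construction chooses the transitions freely at each state, which is not possible here. We also use three standard ideas: the simulation of Turing machines by cellular automata \cite{Smith}, computation by piecewise linear units \cite{SS}, and sets of integers with distinct differences. To our knowledge, undecidability was not known for the present model, even with an arbitrary number of styles.

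\section{Advantages, (un)safe defenses, and decidable cases}

For a style $p$, write $(pf)(x):=\sum_s p(s)f(x+s)$. Let $V_n(x)$ be the optimal gain from score $x$ with $n$ games left. Then
\[
V_0=\sign,\qquad V_{n+1}=\max(pV_n,qV_n),\qquad g_N^\star=V_N(0).
\]
The \emph{advantage} of the offense is the finitely supported function $\delta_n:=pV_n-qV_n$. We write $f^+:=\max(f,0)$ and $f^-:=\max(-f,0)$.

\subsection{A closed recursion for the advantage}

\begin{lemma}\label{lem:adv}
For all $n\ge0$,
\begin{equation}\label{eq:adv}
\delta_{n+1}=p\,\delta_n^+-q\,\delta_n^- .
\end{equation}
If $q$ is symmetric, then
\begin{equation}\label{eq:gain}
g_N^\star=\sum_{n=0}^{N-1}\bigl(q^{N-1-n}\delta_n^+\bigr)(0).
\end{equation}
\end{lemma}

\begin{proof}
We have $V_{n+1}=qV_n+\delta_n^+=pV_n+\delta_n^-$. Apply $p$ to the first expression and $q$ to the second, and subtract. Since $p$ and $q$ commute, this gives \eqref{eq:adv}. Iterating the first expression gives \eqref{eq:gain}, because $(q^N\sign)(0)=0$ by symmetry.
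\end{proof}

Thus positive mass moves according to the offense, negative mass moves according to the defense, and they annihilate when they meet. With a symmetric defense, a winning horizon exists exactly when positive mass appears at a score that the defense can reach from $0$.

\subsection{Three decidable regimes}

\begin{theorem}\label{th:dec}
Consider a weak player whose styles are supported on $[-R,R]$, where $R\ge1$ is an integer. The winning horizon problem is decidable in each of the following cases.
\begin{itemize}
\item[(i)] Both means are at most $-\eta<0$. Then every winning horizon is at most $2R^2/\eta^2$.
\item[(ii)] The defense is safe. Then a winning horizon exists if and only if $\pi>1/2$, where $\pi$ is the probability that the random walk with steps $p$, started at $0$, ever becomes positive.
\item[(iii)] The defense is symmetric and its scores have greatest common divisor $1$. Then a winning horizon exists if and only if $\delta_0(x)>0$ for some $x$.
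\end{itemize}
\end{theorem}

\begin{proof}
\emph{(i).} Under any policy, the Azuma--Hoeffding inequality gives $\pp(X_N\ge0)\le\exp(-N\eta^2/(2R^2))$. This is below $1/2$ when $N>2R^2/\eta^2$. The remaining gains can be computed exactly.

\emph{(ii).} If $\pi>1/2$, attacking until the score is positive and then defending has a positive gain for large $N$. This is the catenaccio policy of \cite{AG}.

Suppose that $\pi\le1/2$. Run the walk with steps $p$ from $x$, and stop at the first time $n\ge0$ at which it is nonnegative. Let $W(x)$ be the expected sign at that time, counting $-1$ if the walk never stops. Then $W\ge\sign$, $W(0)=0$, and $pW\le W$ away from $0$. From $0$, let $a$ be the probability that the first nonnegative position after time $0$ is positive, and let $c$ be the probability that there is no such position. Then $\pi(a+c)=a$, so $pW(0)=a-c\le0$. By induction $V_n\le W$, and no horizon is winning.

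To compare $\pi$ with $1/2$, group the scores into blocks of $R$ consecutive integers, one of which ends at $0$. Let $A_+,A_0,A_-$ be the transition matrices to the next, the same and the previous block. The matrix of first-passage probabilities to the next block is the least nonnegative solution of $G=A_++A_0G+A_-G^2$ \cite{LR}, and $\pi$ is one of its row sums. So ``$\pi>1/2$'' is a first-order sentence over the reals, which is decidable by Tarski's theorem.

\emph{(iii).} If $\delta_0\le0$, then $\delta_n\le0$ for all $n$ by \eqref{eq:adv}, and $g_N^\star=0$ by \eqref{eq:gain}. If $\delta_0(x)>0$, choose $N$ such that the defense can reach $x$ in exactly $N-1$ steps. Then the term $n=0$ of \eqref{eq:gain} is positive.
\end{proof}

A fair style on $\{-1,0,1\}$ is symmetric. Up to exchanging the two styles, Theorem~\ref{th:dec} therefore covers every weak player in a win--draw--loss game.

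\section{Beyond the decidable cases: matches that compute}

We now keep the defense symmetric but let its scores have a common divisor. For an odd integer $m\ge1$, define the defense $q_m$ by
\[
q_m(\pm3m)=\tfrac16,\qquad q_m(\pm m)=q_m(\pm5m)=q_m(\pm7m)=q_m(\pm9m)=\tfrac1{12}.
\]
In \eqref{eq:adv}, negative mass now stays in its residue class modulo $m$, while positive mass can change class. A few classes will serve as the nodes of a network, and almost all the others will absorb the positive mass that they receive.

\subsection{Networks}

We identify a finitely supported function on $\Z$ with a Laurent polynomial. Its \emph{support} is the set of exponents with a nonzero coefficient. Inequalities, positive parts and negative parts are taken coefficient by coefficient. Set
\[
S:=\{1,2,4,5,7,8\},\qquad \Gamma:=\sum_{\sigma\in S}z^\sigma,\qquad E:=z+z^3,
\]
\[
D:=\tfrac1{12}\bigl(1+z+z^2+2z^3+z^4+z^5+2z^6+z^7+z^8+z^9\bigr).
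\]
The coefficients of $D$ are the weights of $q_m$. We will use three facts:
\begin{equation}\label{eq:facts}
E\Gamma=12z^2D,\qquad 3\notin S,\qquad \{3,\dots,14\}\subset S+S .
\end{equation}

\begin{definition}
A \emph{network} on nodes $1,\dots,r$, with $r\ge2$, consists of rational polynomials $Y_i$ and $K_{ij}\ge0$ (for $i\ne j$), all supported in $S$, such that $K_{ij}$ is supported in $\{2,4\}$ when $i>j$. Its state evolves by
\begin{equation}\label{eq:net}
a_0(i)=EY_i,\qquad a_{n+1}(i)=\sum_{j\ne i}K_{ij}\,a_n(j)^+-D\,a_n(i)^- .
\end{equation}
The network is \emph{$\varepsilon$-small} if all coefficients of the $K_{ij}$ are at most $\varepsilon$. It \emph{fires} at time $n$ if $a_n(r)^+\ne0$.
\end{definition}

\subsection{From a Turing machine to a network}

Machines are always started on a blank tape.

\begin{proposition}\label{prop:machine}
From a Turing machine $M$, one can compute an integer $r$ with the following property. For every rational $\varepsilon>0$, one can compute an $\varepsilon$-small network on $r$ nodes that fires at some time if and only if $M$ halts.
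\end{proposition}

\begin{proof}
\emph{Step 1: a triangular array.}
Given a finite alphabet $\Sigma$ with a symbol $\sharp$ and a map $\varphi:\Sigma^2\to\Sigma\setminus\{\sharp\}$, define rows $s_j$, for $j\ge0$, by
\[
s_j(-1)=s_j(j)=\sharp,\qquad s_{j+1}(c)=\varphi\bigl(s_j(c-1),s_j(c)\bigr)\quad(0\le c\le j).
\]
Write $M$ as a cellular automaton with alphabet $\Delta$, blank symbol $\square$ and rule $\rho:\Delta^3\to\Delta$, started from a single non-blank cell $\iota$. Take $\Sigma:=\Delta\cup\Delta^2\cup\{\sharp\}$ and set
\[
\varphi(\sharp,\sharp)=\iota,\qquad \varphi(a,b)=(a,b),\qquad \varphi\bigl((a,b),(b',c)\bigr)=\rho(a,b,c)\qquad(a,b,b',c\in\Delta).
\]
A single argument $\sharp$ is read as $\square$ in the second formula and as $(\square,\square)$ in the third. All other values of $\varphi$ are $\square$. Row $2t+1$ is then the configuration of $M$ after $t$ steps. Hence $M$ halts if and only if the array contains a \emph{halting symbol}, that is, a symbol of $\Delta$ carrying the halting state.

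\medskip
\emph{Step 2: a threshold circuit.}
We build a directed graph. Its main nodes are $\mathsf o,\mathsf e,\mathsf b,\mathsf t$, a detector $\mathsf f$, and one \emph{gate} for each pair $(\alpha,\alpha')\in\Sigma^2$. A \emph{wire of shift} $k\in\{0,6,16\}$ between main nodes is a path of nine edges through eight new nodes. Its last $k/2$ edges have label $z^2$ and the others have label $1$. In particular, its first edge has label $1$. The wires, with their shifts, are the following.
\begin{itemize}
\item Clock: $\mathsf e\to\mathsf e$ $(16)$; $\mathsf e\to\mathsf b$ and $\mathsf b\to\mathsf b$ $(0)$; $\mathsf e\to\mathsf t$ and $\mathsf b\to\mathsf t$ $(6)$.
\item Boundary: $\mathsf o\to\mathsf o$ $(0)$; $\mathsf o\to(\sharp,\alpha)$ and $\mathsf e\to(\alpha,\sharp)$ $(6)$, for all $\alpha$.
\item Logic: $g\to(\varphi(g),\alpha)$ $(16)$ and $g\to(\alpha,\varphi(g))$ $(0)$, for all gates $g$ and all $\alpha$.
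\item Detection: $g\to\mathsf f$ $(0)$, whenever $\varphi(g)$ is a halting symbol.
\end{itemize}
Let $A_{ik}$ be the label of the edge $k\to i$, or $0$ if there is none. Define a linear evolution by $P_{n+1}=AP_n$, with $P_0(\mathsf o)=P_0(\mathsf e)=1+z^2$ and $P_0=0$ elsewhere. All exponents in $P_n$ are even, and $P_n$ vanishes at the main nodes unless $9$ divides $n$. We have
\[
P_{9j}(\mathsf e)=z^{16j}(1+z^2),\qquad P_{9j}(\mathsf b)=\sum_{0\le c<j}z^{16c}(1+z^2),\qquad P_{9j}(\mathsf t)=z^6P_{9j}(\mathsf b).
\]
At a gate, $P_n$ is supported in $16\Z+\{6,8\}$.

Let $\mathcal C$ be the set of nodes on the clock wires, endpoints included, and let $T_n:=\sum_{k\in\mathcal C}P_n(k)$. Then $T_{9j}$ has coefficient $1$ at $16c+6$ and $16c+8$ for $0\le c<j$. Also, $T_{9j+1}$ is supported in $16\Z+\{0,2\}$, because $\mathsf t$ has no outgoing edge.

Now add thresholds. Set $B_0=I_0=P_0$, $I_{n+1}=AB_n$, and
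\[
B_{n+1}(i)=\begin{cases}\bigl(I_{n+1}(i)-T_{n+1}\bigr)^+&\text{if $i$ is a gate},\\ I_{n+1}(i)&\text{otherwise.}\end{cases}
\]
Clearly $0\le B_n\le P_n$. By induction on $j$, the input of the gate $(\alpha,\alpha')$ at time $9(j+1)$ is
\[
\sum_{c=0}^{j}\bigl(\mathbf 1\{s_j(c-1)=\alpha\}+\mathbf 1\{s_j(c)=\alpha'\}\bigr)\,z^{16c+6}(1+z^2),
\]
and its output is the same expression with the sum of the two indicators replaced by their product. Therefore $B_n(\mathsf f)\ne0$ for some $n$ if and only if $M$ halts.

\medskip
\emph{Step 3: thresholds made of negative mass.}
The rule \eqref{eq:net} never creates negative mass. We must therefore give each gate an initial reserve and spend it at an exactly prescribed rate.

Define a matrix $\nu$ as follows. For a gate $i$ and $k\in\mathcal C$, let $\nu_{ik}=1$. Let $\nu_{\mathsf fk}=z$ for $k\ne\mathsf f$, and $\nu_{\mathsf{ff}}=2(z^{-1}+z)$. All other entries are $0$. The reserve is $R_n:=\nu P_n$. It equals $T_n$ at every gate, and at $\mathsf f$ it has only odd exponents.

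For a rational $\lambda>0$, put $\hat D:=D/(\lambda z^2)$, whose support is $\{-2,\dots,7\}$. Set
\[
L:=\hat D\nu-\nu A-\hat D\,\Pi,
\]
where $\Pi$ is the projection on the coordinate $\mathsf f$. If $\lambda$ is small, every entry of $L$ is nonnegative and supported in $[-3,8]$. There are three cases to check.
\begin{itemize}
\item Let $i$ be a gate. No edge enters $\mathcal C$ from outside, so $(\nu A)_{ik}=0$ unless $k\in\mathcal C$. For $k\in\mathcal C$, it is supported in $\{0,2\}$ and is dominated by $\hat D$.
\item For $k\ne\mathsf f$, the entry $(\nu A)_{\mathsf fk}$ is supported in $\{-1,1,3\}$ and is dominated by $z\hat D$.
\item The node $\mathsf f$ has no outgoing edge, so $L_{\mathsf{ff}}=\hat D(2z^{-1}+2z-1)$. This is nonnegative because the ten coefficients of $D$ lie in $[1/12,1/6]$.
\end{itemize}

Consider the evolution
\begin{equation}\label{eq:h}
h_0=P_0-R_0,\qquad h_{n+1}=Ah_n^+-\hat Dh_n^-+LP_n ,
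\end{equation}
in which $LP_n=\hat DR_n-R_{n+1}-\hat D\,\Pi P_n$. Put $Z_0:=0$ and $Z_{n+1}:=\hat D(P_n-B_n)\ge0$, so that $AZ_n=\hat D(P_n-I_n)$. We claim that, at every node other than $\mathsf f$,
\begin{equation}\label{eq:hpm}
h_n^+=B_n+Z_n,\qquad h_n^-=R_n+B_n-I_n .
\end{equation}
This holds for $n=0$. If it holds for $n$, then at these nodes
\[
h_{n+1}=I_{n+1}+\hat D(P_n-I_n)-\hat D(R_n+B_n-I_n)+\hat DR_n-R_{n+1}=I_{n+1}-R_{n+1}+Z_{n+1}.
\]
If the node is not a gate, then $R_{n+1}=0$ and $B_{n+1}=I_{n+1}$, so \eqref{eq:hpm} follows. At a gate, $Z_{n+1}$ vanishes unless $9$ divides $n$. In that case it is supported in $16\Z+\{4,\dots,15\}$, which is disjoint from the support of $R_{n+1}=T_{n+1}$. Hence $h_{n+1}^+=(I_{n+1}-T_{n+1})^++Z_{n+1}$, and \eqref{eq:hpm} follows again.

At the detector, $h_0(\mathsf f)=-R_0(\mathsf f)$ and $B_0(\mathsf f)=0$. If $h_n(\mathsf f)=-R_n(\mathsf f)$ and $B_n(\mathsf f)=0$, then \eqref{eq:h} and \eqref{eq:hpm} give, at $\mathsf f$,
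\[
h_{n+1}=(B_{n+1}+\hat DP_n)-\hat DR_n+(\hat DR_n-R_{n+1}-\hat DP_n)=B_{n+1}-R_{n+1}.
\]
The exponents of $B_{n+1}(\mathsf f)$ are even and those of $R_{n+1}(\mathsf f)$ are odd, so $h_{n+1}(\mathsf f)^+=B_{n+1}(\mathsf f)$. Thus $h_n(\mathsf f)^+\ne0$ for some $n$ if and only if $M$ halts.

\medskip
\emph{Step 4: the network.}
List first the nodes $i$ of the graph, then a copy $(k,\sigma)$ of each node $k$ for each $\sigma\in S$, and finally one more node $r$. The number $r$ depends only on $M$. For a rational $\Lambda>0$, we arrange that
\begin{equation}\label{eq:embed}
a_n(i)=z^5(\lambda z^2)^nh_n(i),\qquad a_n(k,\sigma)=\Lambda z^{\sigma+1}(\lambda z^2)^nP_n(k).
\end{equation}
At time $0$, each of these polynomials is a rational multiple of $Ez^\sigma$ for some $\sigma\in S$, as required.

Within the graph and within each copy, use the kernels $\lambda z^2A$, which are supported in $\{2,4\}$. For each monomial $\ell z^t$ of $L_{ik}$, use \eqref{eq:facts} to choose $\sigma,\sigma'\in S$ with $\sigma+\sigma'=t+6$, and add $(\lambda\ell/\Lambda)z^{\sigma'}$ to the kernel from $(k,\sigma)$ to $i$. This kernel goes from a later node to an earlier one, so it is allowed. With these choices, \eqref{eq:embed} follows from \eqref{eq:net} and \eqref{eq:h} by induction.

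Finally, let $Y_r=0$ and $K_{r\mathsf f}=\lambda z^2$, and let all remaining kernels vanish. The network fires if and only if $M$ halts. It is $\varepsilon$-small if we take $\lambda$ small and then $\Lambda$ large.
\end{proof}

\subsection{From a network to an offense}

The next result is the central one. The initial advantage $\delta_0$ is determined by the two styles, so we cannot choose it freely. Instead, we add small auxiliary outcomes to the offense. They are tuned so that, after one step of \eqref{eq:adv}, the chosen residue classes hold exactly the initial state of the network.

\begin{proposition}\label{prop:offense}
For every $r\ge2$, one can compute a rational $\varepsilon>0$ and an odd integer $m$ with the following property. From any $\varepsilon$-small network on $r$ nodes, one can compute a strictly losing offense $p$ such that, with the defense $q_m$:
\begin{itemize}
\item[(i)] if the network never fires, then $g_N^\star=0$ for all $N$;
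\item[(ii)] if it fires, then $g_N^\star>0$ for all large odd $N$, and $g_N^\star\to0$.
\end{itemize}
\end{proposition}

\begin{proof}
The dynamics \eqref{eq:net} is positively homogeneous, so we may assume that all coefficients of the $Y_i$ lie in $[-1,1]$. Set
\[
u_i:=100\cdot3^i\quad(1\le i\le r),\qquad d:=u_r,\qquad m:=2d+1,\qquad \varepsilon:=\beta^3,
\]
where $\beta>0$ is a small rational. Below, $O(\beta^k)$ denotes a number, or a polynomial, whose coefficients are at most $C\beta^k$ in absolute value, with $C$ computable from $r$ alone. We impose finitely many smallness conditions on $\beta$, and they involve only such constants. Thus $\beta$ is computable from $r$.

\medskip
\emph{Step 1: the offense.}
For $-d<s\le d$, define polynomials $Q_s$ supported in $S$ by the following table, with $Q_s=0$ if $s$ is not listed. The polynomials $J_1,\dots,J_r$ will be chosen shortly.
\[
\begin{array}{clll}
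\text{type}&s&Q_s&\\ \hline
\text{(a)}&1&J_r&\\
\text{(b)}&u_i&3^i\beta^2zE&1\le i\le r\\
\text{(c)}&u_i-u_j&K_{ij}&i\ne j\\
\text{(d)}&u_i-u_j-1\quad&\beta^3zE-K_{ij}\quad&i>j\\
\text{(e)}&u_i+50-d&J_i&1\le i<r
\end{array}
\]
The listed values of $s$ are distinct. Indeed, the five types have residues $1,0,0,99,50$ modulo $100$. Moreover, the differences $3^i-3^j$ with $i\ne j$ are distinct and even, while the powers $3^i$ are odd.

For $0\le u<d$, let $f(u)$ be the sum of $z^{-1}Q_s$ over all $s>u$ of types (b), (c) and (d). For all other $u$, let $f(u)=0$. Then $f(u)$ is supported in $\{1,3\}$, does not depend on the $J_i$, and satisfies
\begin{equation}\label{eq:f}
f(u)=\beta^2\Bigl(\sum_{j:\,u_j>u}3^j\Bigr)E+O(\beta^3)\qquad(0\le u<d).
\end{equation}
The terms of types (c) and (d) come in pairs with sum $\beta^3E$. Hence $f(u)$ is a scalar multiple of $E$ unless $u+1$ is of type (c).

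For $0\le u\le d$, put
\begin{equation}\label{eq:W}
W(u):=z^{-1}Q_uJ_r+\sum_{-d<s\le d}Q_s\,f(u-s)-2\cdot3^r\beta^3E\Gamma .
\end{equation}
We will see that $W$ describes the advantage after one step. We choose the $J_i$ so that
\begin{equation}\label{eq:load}
W(u_i)=\beta^4EY_i\qquad(1\le i\le r).
\end{equation}
For every listed $s$, the number $u_i-s+1$ is not of type (c), so $f(u_i-s)$ is a scalar multiple of $E$. So is $z^{-1}Q_{u_i}$. For $s=u_j+50-d$, the number $u_i-s$ lies in $(u_{r-1},d)$ if $j\ge i$, and exceeds $d$ if $j<i$. Dividing \eqref{eq:load} by $\beta^2E$ therefore gives
\[
\Bigl(3^i+\sum_{j=i}^r3^j+O(\beta)\Bigr)J_r+\sum_{j=i}^{r-1}\bigl(3^r+O(\beta)\bigr)J_j=2\cdot3^r\beta\,\Gamma+O(\beta^2).
\]
The coefficients on the left are known rational numbers, and the right side is a known rational polynomial supported in $S$. This system is triangular, and we solve it for $i=r,r-1,\dots,1$. Since $3^i+\sum_{j=i}^r3^j+\sum_{j=i}^{r-1}3^j=2\cdot3^r$, its solution satisfies
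\begin{equation}\label{eq:J}
J_i=3^{i-r}\beta\,\Gamma+O(\beta^2).
\end{equation}
The solution is rational and supported in $S$, hence nonnegative for small $\beta$.

Let $\mu:=24\cdot3^r\beta^3$ and
\[
Q_{-d}:=D-\mu z^2(1-z)-\sum_{-d<s\le d}Q_s .
\]
For small $\beta$, we have $0\le Q_{-d}\le2D$, and $0\le Q_s\le O(\beta)D$ for $s\ne-d$. Introduce a variable $w$ with $z=w^m$, and set
\[
\Omega:=\sum_{s=-d}^{d}w^{-s}Q_s(w^m).
\]
This polynomial has nonnegative coefficients with sum $1$. Define the offense by letting $p(9m-2j)$ be the coefficient of $w^j$ in $\Omega$. The same rule applied to $D(w^m)$ gives $q_m$. Since $\Omega=w^dD(w^m)+O(\beta)$, the mean of $p$ is $-2d+O(\beta)<0$.

\medskip
\emph{Step 2: levels and the initial advantage.}
For $\chi\in\{0,1\}$, define
\[
v_n(y):=\tfrac12\,\delta_n\bigl(2y+\chi-9m(n+1)\bigr),\qquad y\in\Z,
\]
and view $v_n$ as a Laurent polynomial in $w$. Lemma~\ref{lem:adv} becomes
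\begin{equation}\label{eq:v}
v_{n+1}=\Omega v_n^+-Dv_n^-,\qquad g_N^\star=2\sum_{n<N}\bigl(D^{N-1-n}v_n^+\bigr)\Bigl(\frac{9mN-\chi}2\Bigr),
\end{equation}
where $\chi\equiv N \pmod 2$ in the second formula. With $F:=(\Omega-D)/(1-w)$, we have $v_0=F$ if $\chi=1$, and $v_0=(1+w)F/2$ if $\chi=0$.

For $0\le u\le2d$, the \emph{level} $u$ of a function $v$ is the polynomial
\[
v[u]:=\sum_kv(mk+2d-u)\,z^k .
\]
Levels $0,\dots,d$ are \emph{inner} and the others are \emph{outer}. Multiplication by $D$ preserves each level. The term $w^{-s}Q_s$ of $\Omega$ sends the mass of an inner level $u$ to level $u+s$ with kernel $Q_s$ if $u+s\ge0$. Otherwise, it sends it to the outer level $u+s+m$ with kernel $zQ_s$. In \eqref{eq:v}, the gain involves only level $d$ if $N$ is odd, and only level $2d$ if $N$ is even.

The levels of $F$ are
\begin{align}
F[u]&=-\mu z^2+z^{-1}\sum_{s>u}Q_s&&(0\le u\le d),\label{eq:Fin}\\
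F[2d-\gamma]&=zF[0]-D+\sum_{-\gamma\le s<0}Q_s&&(0\le\gamma<d).\label{eq:Fout}
\end{align}
To check this, take successive differences of the right sides. They give $F[2d]-zF[0]=-D$, then $F[2d-\gamma]-F[2d-\gamma+1]=Q_{-\gamma}$ for $1\le\gamma\le d$, and $F[u]-F[u+1]=z^{-1}Q_{u+1}$ for $0\le u<d$. Together, these relations say that $(1-w)F=\Omega-D$.

\medskip
\emph{Step 3: outer levels never become positive.}
This step applies to both values of $\chi$. Note that $(wF)[u]=F[u+1]$ for $u<2d$ and $(wF)[2d]=zF[0]$. By \eqref{eq:Fin} and \eqref{eq:Fout}, we have $v_0[u]\le-D/3$ on outer levels and $v_0[d]\le0$. For $u<d$, the polynomial $v_0[u]^+$ is $O(\beta)$ and is supported in $[0,7]$.

Let $\Theta:=1+z+\dots+z^8$, so that $\Theta\le12D$ and $z\Theta\le12D$. We claim that, for all $n$,
\begin{equation}\label{eq:outer}
v_n[u]^+\le\sqrt\beta\,2^{-n}\Theta D^n\ \ (u<d),\qquad v_n[d]^+\le\beta\,2^{-n}\Theta D^n,\qquad v_n[u]\le0\ \ (u>d).
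\end{equation}
This holds for $n=0$. Suppose that it holds up to time $n$. Between inner levels, the large kernel $Q_{-d}$ acts only from level $d$ to level $0$. So level $d$ receives at most $O(\beta^{3/2})2^{-n}\Theta D^{n+1}$, and every other inner level receives at most $O(\beta)2^{-n}\Theta D^{n+1}$. This proves the first two bounds at time $n+1$.

At each step $k\le n$, an outer level is multiplied by $D$ and receives at most $O(\sqrt\beta)2^{-k}D^{k+2}$. Hence $v_{n+1}[u]\le\bigl(-\frac13+O(\sqrt\beta)\bigr)D^{n+2}\le0$ for $u>d$. This proves \eqref{eq:outer}.

In particular, $g_N^\star=0$ for every even $N$. Moreover, the total mass of $v_n^+$ is summable in $n$, and the largest coefficient of $D^k$ tends to $0$. So \eqref{eq:v} gives $g_N^\star\to0$. From now on, $\chi=1$.

\medskip
\emph{Step 4: the state after one step.}
Since $3\notin S$, the sum in \eqref{eq:Fin} contributes no term in $z^2$. On inner levels we therefore have
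\[
F[u]^-=\mu z^2,\qquad F[u]^+=f(u)+\mathbf 1\{u=0\}\,z^{-1}J_r .
\]
By \eqref{eq:facts}, $\mu z^2D=2\cdot3^r\beta^3E\Gamma$. Comparing \eqref{eq:v} with \eqref{eq:W} shows that $v_1[u]=W(u)$ for $0\le u\le d$. There are three cases.

First, $v_1[u_i]=\beta^4a_0(i)$ by \eqref{eq:load}.

Second, $v_1[1]^+$ is $O(\beta^2)$ and is supported in $[1,15]$.

Third, let $u$ be any other inner level. Then $Q_u$ is $O(\beta^3)$ and is supported in $\{2,4\}$. Every term of \eqref{eq:W} is thus supported in $\{2,\dots,11\}$, which is the support of $z^2D$. The first term of \eqref{eq:W} and the terms of types (b), (c) and (d) are $O(\beta^4)$. For $s$ of type (e), we have $u-s>u_{r-1}$. Using \eqref{eq:f} and \eqref{eq:J} for types (a) and (e), we obtain
\begin{equation}\label{eq:idle}
v_1[u]\le\Bigl(\sum_{j=1}^r3^j+\sum_{j=1}^{r-1}3^j-2\cdot3^r\Bigr)\beta^3E\Gamma+O(\beta^4)z^2D=\bigl(-36\beta^3+O(\beta^4)\bigr)z^2D\le-\beta^3z^2D .
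\end{equation}

\medskip
\emph{Step 5: the simulation.}
Call $u_1,\dots,u_r$ the \emph{node} levels, $1,2,3,4$ the \emph{transient} levels, and all other inner levels \emph{idle}. We prove the following for each $n\ge1$ such that the network has not fired before time $n-1$.
\begin{itemize}
\item[(A)] $v_n[u_i]=\beta^4a_{n-1}(i)$ for all $i$.
\item[(B)] A transient level $u$ is nonpositive at time $n$ unless $u=n$. In that case, $v_n[n]^+$ is $O(\beta^{n+1})$ and is supported in $[n,8n+7]$.
\item[(C)] All idle levels are nonpositive at time $n$.
\end{itemize}
Step~4 gives the case $n=1$. Suppose that (A)--(C) hold up to time $n$ and that the network does not fire at time $n-1$. At time $n$, positive mass lies only on the node levels other than $d$, and on level $n$ if $n\le4$. In particular, $Q_{-d}$ sends nothing to an inner level.

Consider first the mass on a node level $u_j$. It reaches another node level $u_i$ with kernel $Q_{u_i-u_j}=K_{ij}$, and it does not return to $u_j$ because $Q_0=0$. It cannot reach a transient level: modulo $100$ this would force $s=1$, whereas $u_j+1>4$. Since $a_0(j)^+\le12z^2D$ and $K_{ij}\le12\beta^3D$, equation \eqref{eq:net} gives
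\[
a_{n-1}(j)^+\le12\,(12r\beta^3)^{n-1}z^2D^n .
\]
So an idle level receives at most $O(\beta^4)2^{-n}z^2D^{n+1}$ from the node levels.

Consider next the mass on level $n$, for $n\le4$.
\begin{itemize}
\item A listed $s<0$ is at most $-50$, so it sends this mass to an outer level.
\item A listed $s>1$ is of type (b), (c) or (d). Then $n+s>4$, and $n+s$ is not a node level. Indeed, it is a multiple of $100$ only if $n=1$ and $s$ is of type (d), and then it is of type (c). The mass sent is $O(\beta^4)$ and is supported in $[n+2,8n+11]$. This lies inside $[2,9n+11]$, the support of $z^2D^{n+1}$.
\item The value $s=1$ sends to level $n+1$ a mass $O(\beta^{n+2})$ supported in $[n+1,8n+15]$. For $n\le3$, this is the bound required in (B). For $n=4$, the idle level $5$ receives a mass $O(\beta^6)$ supported in $[5,47]$. This lies inside $[2,47]$, the support of $z^2D^5$.
\end{itemize}
The node levels thus receive exactly what \eqref{eq:net} prescribes, which proves (A) at time $n+1$. The transient levels receive nothing else, which proves (B). At each step $k=1,\dots,n$, an idle level $u$ is multiplied by $D$ and receives at most $O(\beta^4)2^{-k}z^2D^{k+1}$. With \eqref{eq:idle}, this gives
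\[
v_{n+1}[u]\le\bigl(-\beta^3+O(\beta^4)\bigr)z^2D^{n+1}\le0,
\]
which proves (C).

\medskip
\emph{Step 6: the gain.}
Recall that $d=u_r$ and $v_0[d]\le0$. For odd $N$, \eqref{eq:v} says that $g_N^\star$ is the coefficient of $z^{(9N-1)/2}$ in
\[
2\sum_{n<N}D^{N-1-n}\,v_n[d]^+ .
\]
If the network never fires, every term vanishes by (A). Together with Step~3, this proves (i).

If it first fires at time $n-1$, then $v_n[d]$ has a positive coefficient at some exponent $k$. All coefficients of $D^{N-1-n}$ from $0$ to $9(N-1-n)$ are positive, and $(9N-1)/2-k$ lies in this range for all large odd $N$. Together with Step~3, this proves (ii).
\end{proof}

\subsection{Undecidability}

\begin{theorem}\label{th:main}
Consider the weak players with two styles whose offense is strictly losing and whose defense is $q_m$ for some odd $m$.
\begin{itemize}
\item[(i)] From a Turing machine $M$, one can compute such a player with the following property: $g_N^\star=0$ for all $N$ if $M$ does not halt, and $g_N^\star>0$ for all large odd $N$ if $M$ halts.
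\item[(ii)] The winning horizon problem is undecidable for these players. More precisely, it is many-one equivalent to the halting problem.
\item[(iii)] No computable function of the two styles bounds the first winning horizon of all such players who have one.
\item[(iv)] No algorithm returns a horizon maximizing $g_N^\star$ for all such players for whom the maximum is attained.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{(i).} Compute $r$ by Proposition~\ref{prop:machine}, and then $\varepsilon$ and $m$ by Proposition~\ref{prop:offense}. Apply Proposition~\ref{prop:offense} to the $\varepsilon$-small network given by Proposition~\ref{prop:machine}.

\emph{(ii).} Point (i) reduces the halting problem to the winning horizon problem. Conversely, the rational numbers $g_1^\star,g_2^\star,\dots$ can be computed in turn until one of them is positive.

\emph{(iii).} Such a bound would leave only finitely many horizons to test, contradicting (ii).

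\emph{(iv).} For the players in (i), the maximum is attained, because the gains are nonnegative and tend to $0$. Evaluating the gain at a maximizer would decide whether $M$ halts.
\end{proof}

\section{Conclusion}

Whether a weak player with two styles has a winning horizon can be decided for win--draw--loss games, but not for general multi-point games. Hence no effective criterion on the parameters can describe all the weak players who can win. Among symmetric non-safe defenses, the obstruction is a common divisor of the scores. Without one, it suffices to inspect the last game. With one, the residues of the score can carry an arbitrary computation.

Our construction uses scores that grow with the machine, and it concerns the exact threshold $g_N^\star>0$, since the positive gains it produces are very small. We do not know whether the problem remains undecidable when the scores are confined to a fixed finite set.

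\section{Second conclusion}

Apply Theorem~\ref{th:main} to a machine that searches for a contradiction in ZFC, and let the resulting Player~1 name the length of the match. If ZFC is consistent, her opponent can accept any length without becoming the underdog. By G\"odel's second incompleteness theorem, he cannot then prove this in ZFC.

\end{document}
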